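\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sc]{mathpazo}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\M{\mathcal M}
\newcommand\Oh{\mathcal O}
\newcommand\sca[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{A short Proof of exact Moment and Tensor Decomposition based on
Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A measure with nodes $a_1,\ldots,a_m\in\R^n$ and weights $\lambda_i>0$ has the
moment tensors $\M_k=\sum_i\lambda_i\sca{a_i,X}^k$. Taveira Blomenhofer showed
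that those of degree at most $2m$ determine the measure, and that a sums of
squares (SOS) algorithm finds it in time $n^{\Oh(m)}$.

In this note, the theorem is derived from one formula with a three-sentence
proof: the mass of an affine subspace $L$ is the least integral of $p^2$, where
$p$ has degree at most $m$ and equals $1$ on $L$. This formula gives uniqueness,
assembles the nodes from their coordinates and returns the weights. The proof
uses no generic direction, Vandermonde matrix, rank condition or eigenvector.
With two changes it also covers his approximation result for separated unit
vectors, where the error becomes zero.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{What has to be recovered?}
Let $\mu=\sum_{i=1}^m\lambda_i\delta_{a_i}$ be a measure on $\R^n$ with positive
weights. The \emph{moment decomposition problem} asks for the $a_i$ and
$\lambda_i$, given the forms
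\[
  \M_k=\sum_{i=1}^m\lambda_i\sca{a_i,X}^k,\qquad k\le d.
\]
In \emph{tensor decomposition}, only one such form is given. We allow $m>n$, so
the nodes need not be linearly independent. The main theorem of the thesis
\cite{TB18}, its Theorem~4.1, solves the moment problem for $d=2m$ with no
assumption on the position of the nodes.

\paragraph{One variable and the matching problem}
For $n=1$ the nodes are easy to find: a monic polynomial $g$ of degree $m$ that
minimises $\int g^2\,d\mu$ has to vanish on them. For larger $n$, the same step
yields a list of at most $m$ values for each coordinate. The difficulty is to
decide which values belong together. The measures
$\delta_{(0,0)}+\delta_{(1,1)}$ and $\delta_{(0,1)}+\delta_{(1,0)}$, for instance,
have the same projection to each axis.

\paragraph{History of extraction procedures}
The univariate step is a form of Prony's method \cite{Pro95}. In several
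variables, the matching problem is usually avoided by using a direction along
which all nodes are distinct. Lindsay and Basak \cite{LB93} solve the univariate
problem along such a direction and get the other coordinates from Vandermonde
systems. Matrix pencil methods and their relatives
\cite{HL05,HKM17,LQ17,EKPR18} compute common eigenvectors of $n$ multiplication
matrices, typically from a random linear combination. The $v$-algorithm of
\cite{TB18} draws a random direction and uses an SOS programme to isolate the node
lying furthest along it.

We treat the matching problem directly. One least squares problem tells us the
total weight of the nodes that begin with given coordinates $x_1,\ldots,x_k$. So
we can append one coordinate at a time and discard whatever has weight zero.

\section{Overview}

\subsection{Outline of this Note}
Section~\ref{sec:prelim} fixes the notation and the model of computation. The
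proof of the main theorem is \S\ref{sec:moment}. In \S\ref{sec:tensor} we pass to a
single tensor, and in \S\ref{sec:qual} to an input without $\M_0$.
Section~\ref{sec:sep} treats separated unit vectors and is not needed for the main
theorem.

\subsection{Results and Related Work}
Theorem~\ref{thm:main} is \cite[Theorem~4.1]{TB18}, now with a deterministic
algorithm. The statement printed there omits $\M_0$ from the input, although its
algorithm uses $\M_0$. We cover both inputs, and show in \S\ref{sec:qual} which
qualifications the omission makes unavoidable. Theorem~\ref{thm:sep} strengthens
the guarantee of \cite[Algorithm~6]{TB18} from approximate to exact recovery. No
result of \cite{TB18} is assumed.

The shortest earlier arguments known to us are the one of \cite{LB93} and the
pencil argument, which is given concisely for trigonometric moments in
\cite[\S2.1]{EKPR18}. Both rest on a separating direction and on a factorisation
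of moment matrices through a Vandermonde matrix of full rank. The pencil argument
also passes to the range of the moment matrix and diagonalises there. In both, the
weights take a further step, and so does uniqueness among decompositions of
unrestricted length. The present proof is simpler in that Lemma~\ref{lem:weigh}
replaces all of these steps. The only other ingredient is the univariate
observation from the introduction.

Several ideas are borrowed. For a single point, the minimum in
Lemma~\ref{lem:weigh} is the classical Christoffel function \cite[\S9]{Sim08}. The
way uniqueness follows from it is essentially the argument in \cite[\S1]{TB18}.
Batenkov, Sarig and Yomdin \cite[\S3.2.1]{BSY11} apply Prony's method to each
coordinate and match the results by their weights, for which they assume distinct
coordinates and distinct weights. Adding one variable at a time is familiar from
sparse interpolation \cite{Zip79} and from exponential sums \cite{DH25}. Pruning
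initial segments according to their mass is the strategy of Goldreich--Levin
\cite{GL89} and Kushilevitz--Mansour \cite{KM93}. Our contribution is to obtain
these masses from Christoffel's minimum, taken for an affine subspace in place of
a point. We are not aware of an earlier proof along these lines.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $X=(X_1,\ldots,X_n)$, and $\Lambda$ is a single unknown. The space
$\R[X]_{\le d}$ consists of the polynomials of degree at most $d$, and
$\E_\mu[P]:=\int P\,d\mu$.
\end{notation}

\subsection{Moment Decompositions}

\begin{defi}
A \emph{measure} is a finite sum $\mu=\sum_i\lambda_i\delta_{a_i}$ with distinct
\emph{nodes} $a_i\in\R^n$ and \emph{weights} $\lambda_i>0$. Its $k$-th
\emph{moment} is $\M_k=\sum_i\lambda_i\sca{a_i,X}^k$. A \emph{moment
decomposition} of given forms is a measure that has them as its moments.
\end{defi}

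The coefficient of $X^\alpha$ in $\M_k$, for $|\alpha|=k$, is
$\binom k\alpha\E_\mu[X^\alpha]$. Knowing $\M_0,\ldots,\M_d$ therefore amounts to
knowing $\E_\mu$ on $\R[X]_{\le d}$.

\subsection{Least Squares and SOS Optimisation}
As in \cite{TB18}, we compute exactly with real numbers. Apart from arithmetic
and comparisons, we only use \emph{root extraction}, which returns the real roots
of a nonzero univariate polynomial. Some such operation is necessary: for $n=1$
and unit weights, the task is to recover numbers from their power sums.

A \emph{least squares problem} asks to minimise a nonnegative quadratic function
on a nonempty affine space. The minimisers are the solutions of a linear system,
so Gaussian elimination finds one in polynomially many operations. It will never
matter which one.

An \emph{SOS algorithm} \cite[\S3.3]{TB18} may call a black box that solves SOS
programmes. The next remark only translates root extraction into that model.

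\begin{remark}\label{rem:roots}
A root extraction for $g\in\R[\Lambda]$ of degree $e$ costs at most $e$ univariate
SOS programmes of degree $2e$ (the idea is that of \cite{Par02}). Divide $g$ by
$\gcd(g,g')$ to make its roots simple, and minimise $t\in\R$ subject to
\[
  W\equiv t-\Lambda \pmod g,\qquad W\text{ a sum of squares of degree}\le 2e.
\]
A feasible $t$ satisfies $t-z=W(z)\ge0$ at each real root $z$. Conversely, let
$t\ge z$ for all real roots. Choose values $\sqrt{t-z}$ at all complex roots,
compatibly with conjugation. Their interpolation polynomial $f$ is real, and
$W=f^2$ is feasible. Thus the optimum is the largest real root, and the programme
is unbounded if there is none. Divide out the root and repeat.
\end{remark}

\section{The Weighing Algorithm for exact Moment and Tensor Decomposition}

\subsection{Weighing Algorithm for Moment Decomposition}\label{sec:moment}

\begin{thm}[Exact recovery from degree $2m$]\label{thm:main}
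Let $\mu$ be a measure on $\R^n$ with at most $m$ nodes. Then $\mu$ is the only
moment decomposition of its moments $\M_0,\ldots,\M_{2m}$, with any number of
nodes. Algorithm~\ref{alg} computes $\mu$ from them with $(n+1)^{\Oh(m)}$
arithmetic operations and $n$ root extractions of degree $m$.
\end{thm}

For $n\ge2$, this is an SOS algorithm with running time $n^{\Oh(m)}$, by
Remark~\ref{rem:roots}. The proof rests on the following way of weighing a
subspace.

\begin{lem}[Weighing]\label{lem:weigh}
If $\mu$ has at most $m$ nodes, then every affine subspace $L\subseteq\R^n$
satisfies
\[
  \mu(L)=\min\bigl\{\E_\mu[p^2]\;:\;p\in\R[X]_{\le m},\ p=1\text{ on }L\bigr\}.
\]
\end{lem}

\begin{proof}
Every such $p$ has $\E_\mu[p^2]\ge\mu(L)$. For each node outside $L$, take an
affine function that is $1$ on $L$ and $0$ at that node. The product of these
functions attains equality.
\end{proof}

\begin{algorithm}[H]
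\caption{Weighing algorithm}\label{alg}
\textbf{Input:} The moments $\M_0,\ldots,\M_{2m}$ of a measure $\mu$.\\
\textbf{Require:} $\mu$ has at most $m$ nodes.\\
\textbf{Output:} The nodes and weights of $\mu$.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\STATE \textbf{Let} $S_0$ consist of the empty tuple.
\FOR{$k=1,\ldots,n$}
\STATE \textbf{Find} a monic $g_k\in\R[\Lambda]$ of degree $m$ minimising
  $\E_\mu[g_k(X_k)^2]$.
\STATE \textbf{Let} $Z_k$ be the set of real roots of $g_k$.
\STATE \textbf{Compute} for each $x\in S_{k-1}\times Z_k$ the number
  \[
    w(x):=\min\bigl\{\E_\mu[p^2]\;:\;p\in\R[X]_{\le m},\
    p(x,X_{k+1},\ldots,X_n)=1\bigr\}.
  \]
\STATE \textbf{Set} $S_k:=\{x\in S_{k-1}\times Z_k : w(x)>0\}$.
\ENDFOR
\STATE \textbf{Output} the points $x\in S_n$ with the weights $w(x)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Uniqueness.} Let $\nu$ have the same moments, let $x\in\R^n$, and let $p$ be
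a minimiser in Lemma~\ref{lem:weigh} for $L=\{x\}$. Then
\[
  \nu(\{x\})\le\E_\nu[p^2]=\E_\mu[p^2]=\mu(\{x\}).
\]
Both measures have total mass $\M_0$, so $\nu=\mu$.

\emph{Correctness.} Some monic polynomial of degree $m$ vanishes at the $k$-th
coordinates of all nodes. Hence $\E_\mu[g_k(X_k)^2]=0$, and $Z_k$ contains these
coordinates. By Lemma~\ref{lem:weigh} for $L=\{x\}\times\R^{n-k}$, the number
$w(x)$ is the total weight of the nodes beginning with $x$. By induction, $S_k$ is
therefore the set of initial segments of length $k$ of the nodes. For $k=n$, this
says that the output is $\mu$.

\emph{Cost.} The sets $S_k$ and $Z_k$ have at most $m$ elements. Lines 3 and 5
thus make up at most $n(m^2+1)$ least squares problems. Each has at most
$\binom{n+m}{m}\le(n+1)^m$ unknowns and involves $\E_\mu$ only in degrees up to
$2m$.
\end{proof}

\subsection{Weighing Algorithm for Tensor Decomposition}\label{sec:tensor}

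A single tensor is handled by the reduction of \cite[\S4.2]{TB18}, which we
include for completeness.

\begin{cor}
Let $T=\sum_{i=1}^m\sca{a_i,X}^d$, where $d\ge2m$ is even and the $a_i$ are
nonzero and pairwise non-proportional. Up to order and signs, this is the only way
to write $T$ as a sum of $d$-th powers of nonzero, pairwise non-proportional real
linear forms. The $\pm a_i$ can be computed from $T$ in time $(n+1)^{\Oh(d)}$ with
probability one.
\end{cor}

\begin{proof}
For a uniformly random unit vector $u$, almost surely all $\sca{a_i,u}$ are
nonzero. Put $\lambda_i=\sca{a_i,u}^d>0$ and $b_i=a_i/\sca{a_i,u}$. The $b_i$ are
distinct, and differentiation along $u$ gives
\[
  \frac{k!}{d!}\,\partial_u^{\,d-k}T=\sum_{i=1}^m\lambda_i\sca{b_i,X}^k,
  \qquad 0\le k\le d.
\]
Theorem~\ref{thm:main}, with $d/2$ in place of $m$, recovers the $\lambda_i$ and
$b_i$, and $\lambda_i^{1/d}b_i=\pm a_i$. To compare two decompositions, take a $u$
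that works for both.
\end{proof}

\subsection{Qualitative Aspects}\label{sec:qual}

\paragraph{The moment of degree zero}
Without $\M_0$, the theorem needs two qualifications. First, a node at the origin
leaves no trace in the input. Second, the number of nodes of a competing
decomposition has to be restricted. For $m=2$, the measures
\[
  \delta_{-1}+\delta_1\qquad\text{and}\qquad
  \tfrac{16}{5}(\delta_{-1/2}+\delta_{1/2})+\tfrac1{20}(\delta_{-2}+\delta_2)
\]
both give the values $0,2,0,2$ to $\Lambda,\ldots,\Lambda^4$. Subject to these
qualifications, $\M_0$ can be dispensed with.

\begin{cor}
Let $\mu$ have at most $m$ nodes. Its restriction $\mu'$ to $\R^n\setminus\{0\}$
can be computed from $\M_1,\ldots,\M_{2m}$ within the bounds of
Theorem~\ref{thm:main}. Every decomposition $\nu$ of these forms with at most $m$
nodes agrees with $\mu$ away from the origin, even if $\nu$ is allowed negative
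weights.
\end{cor}

\begin{proof}
Lemma~\ref{lem:weigh} for $L=\{0\}$ gives
\[
  \mu'(\R^n)=\max\bigl\{\E_\mu[1-p^2]\;:\;p\in\R[X]_{\le m},\ p(0)=1\bigr\}.
\]
As $1-p^2$ has no constant term, this maximum is found from $\M_1,\ldots,\M_{2m}$
by solving one more linear system. It is the zeroth moment of $\mu'$. The other
moments of $\mu'$ are those of $\mu$, so Algorithm~\ref{alg} applies.

Now let $x\ne0$ be a node of $\mu$ or $\nu$. The remaining nodes of both, together
with the origin, are at most $2m$ points. Some product $P$ of at most $2m$ affine
functions vanishes on them and has $P(x)=1$. Since $P$ has no constant term,
$\nu(\{x\})=\E_\nu[P]=\E_\mu[P]=\mu(\{x\})$.
\end{proof}

\section{Efficient Decomposition of Separated Components}\label{sec:sep}

For separated unit vectors, a degree logarithmic in $m$ is enough.

\begin{thm}\label{thm:sep}
Let the nodes of $\mu$ be $m\ge2$ unit vectors with $1-\sca{a_i,a_j}^2\ge2\rho>0$
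for $i\ne j$. Let $d=2s$ be an even number with
\begin{equation}\label{eq:deg}
  m\,(1-\rho/8)^{s}\le1 .
\end{equation}
Then $\mu$ is the only moment decomposition of $\M_0,\ldots,\M_d$. It can be
computed exactly with $n^{\Oh(d)}$ arithmetic operations and $n$ root extractions
of degree $n^{\Oh(d)}$.
\end{thm}

Condition \eqref{eq:deg} holds whenever $d\ge16\rho^{-1}\ln m$. It also holds under
the requirements of \cite[Algorithm~6]{TB18}, whose parameter
$\rho_{\mathrm{minspec}}$ is our $\rho$. The first of the three constraints imposed
there reads $\rho/4\ge2(1-r)$, where
$r=0.999\,(\lambda_{\min}/\sum_i\lambda_i)^{2/d}$ and
$0<\lambda_{\min}\le\min_i\lambda_i$. It gives $1-\rho/8\le r\le m^{-1/s}$, which is
\eqref{eq:deg}.

That separation gives interpolation in low degree, and interpolation gives
recovery, is known from \cite{KMO16}. The near-orthogonality of powers of
separated vectors is also used in \cite[\S5.3]{MSS16}, and the matrix $A$ below is
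a multiplication matrix in the sense of \cite{HL05}.

\subsection{Finding Interpolation Polynomials}

\begin{lem}\label{lem:interp}
Under the assumptions of Theorem~\ref{thm:sep}, there are
$q_1,\ldots,q_m\in\R[X]_{\le s-1}$ with $q_i(a_j)=\delta_{ij}$.
\end{lem}

\begin{proof}
Since $\rho\le\frac12$ and $m\ge2$, condition \eqref{eq:deg} forces $s\ge2$. For
$i\ne j$ we have $|\sca{a_i,a_j}|\le1-\rho\le(1-\rho/8)^2$, and so
\[
  |\sca{a_i,a_j}|^{s-1}\le(1-\rho/8)^{2s-2}\le(1-\rho/8)^s\le\tfrac1m .
\]
The $m\times m$ matrix $(\sca{a_i,a_j}^{s-1})_{i,j}$ has unit diagonal. It is thus
strictly diagonally dominant, hence invertible, and suitable linear combinations
of the $\sca{a_j,X}^{s-1}$ serve as the $q_i$.
\end{proof}

\subsection{Recovering all Components}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We change lines 5 and 3 of Algorithm~\ref{alg}.

In line 5, use $p\in\R[X]_{\le s}$. Lemma~\ref{lem:weigh} remains true with this
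degree bound. Indeed, for $a_i\notin L$ let $h_i$ be an affine function that is $0$
on $L$ and $1$ at $a_i$. Then $p=1-\sum_{a_i\notin L}h_iq_i$ equals $1$ on $L$ and
vanishes at the nodes outside $L$.

In line 3, let $b$ be the vector of all $N$ monomials of degree less than $s$.
Find $A\in\R^{N\times N}$ minimising $\E_\mu[\|X_kb-Ab\|^2]$, and let $g_k$ be its
characteristic polynomial. By Lemma~\ref{lem:interp}, each entry of $X_kb$ agrees
on the nodes with a polynomial of degree less than $s$, so the minimum is zero.
Hence $A\,b(a_i)=(a_i)_k\,b(a_i)$. As $b(a_i)$ has an entry equal to $1$, the
coordinate $(a_i)_k$ is a root of $g_k$.

Uniqueness and correctness now follow exactly as in Theorem~\ref{thm:main}, and
only moments up to degree $2s$ are used. The $q_i$ are linearly independent, so
$m\le N\le(n+1)^{s}$, and the separation forces $n\ge2$. We compute $n$
characteristic polynomials and solve at most $n(mN+1)$ least squares problems, all
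of size $n^{\Oh(d)}$.
\end{proof}

\section{Conclusions and Open Problems}

Both recovery results come from the fact that the moments give the mass of any
affine subspace by least squares. The gain lies in the proof, and we claim no
advantage in speed over the methods cited. We have also not revisited the error
estimate for a single component in \cite[\S5.3]{TB18}, which is stated for degrees
below \eqref{eq:deg} as well. Two questions remain.

\begin{enumerate}
\item The test $w(x)>0$ relies on exact data. How much noise can a regularised
version of it tolerate?
\item In degrees too low for interpolation, the minimum in Lemma~\ref{lem:weigh}
is still an upper bound for $\mu(L)$. When is it sharp enough to keep the sets
$S_k$ small?
\end{enumerate}

\end{document}
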